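# Dimension and accuracy decouple in the smoothed complexity of nonexpansive fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting planes compute $L$ digits of accuracy for a nonexpansive fixed-point equation in Euclidean $\mathbb R^n$ with $O(nL)$ operator evaluations. The known faster methods need a differentiable or semismooth operator. We show that a small random perturbation of the equation turns this product into a sum, for every nonexpansive operator $T$. Let $b$ be uniform on a cube of side $\sigma$, or Gaussian with variance $\sigma^2$ per coordinate. A randomized algorithm that only evaluates $T$ either solves $x=Tx+b$ to residual $2^{-L}D$, or correctly reports that no solution lies within distance $D\ge\sigma$ of the starting point. In exact arithmetic, its expected number of evaluations is
$$O\Big(N_0+\frac{L}{\log(2+L/N_0)}\Big),\qquad N_0=n^2\operatorname{polylog}(nLD/\sigma).$$
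The bound is global and nonasymptotic, and it contains no smoothness constant or condition number of $T$. The proof shows that a monotone operator has on average only $n\operatorname{polylog}$ scales at which it is far from affine near a random point. At very high accuracy the bound is optimal up to a constant. We do not know whether the quadratic term is optimal.

## I. Introduction

Most splitting methods of convex optimization iterate a nonexpansive operator $T$. Their steps are cheap, but on badly conditioned problems each additional digit takes many steps. Themelis and Patrinos [1] sought a remedy that works for all nonexpansive operators and uses only the oracle $x\mapsto Tx$ of the Krasnosel'skiĭ–Mann iteration. Their SuperMann scheme protects Newton-type steps with a safeguard built from separating half-spaces, and it converges for every such operator with a fixed point. Its superlinear convergence with Broyden directions is asymptotic. It also assumes metric subregularity, calm semidifferentiability at the limit, and boundedness of the Broyden inverses.

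Later work weakened the assumptions at the solution [2], [3], or made superlinear rates explicit for smooth problems [4], [5]. Each of these results assumes some first-order structure, and its constants depend on that structure.

For a general operator on $\mathbb R^n$, the benchmark at high accuracy is still the cutting-plane bound of $O(nL)$ evaluations for $L$ digits [6]. For deterministic methods this is optimal in the worst case up to a factor $\log n$, already for gradient steps of smooth strongly convex functions [7, Ch. 7].

We ask whether this cost survives a small random perturbation, in the sense of smoothed analysis [8]. The operator is arbitrary and fixed first. Then a random vector $b$ is drawn and revealed, and the equation
$$x=Tx+b \tag{1}$$
must be solved, possibly to an accuracy far finer than the perturbation.

### A. Proposed methodology

We keep the division into educated and safeguard steps from [1]. An educated step is a chord step taken from a randomly displaced point. When too many such steps fail, cutting planes gain a few digits and the chord matrix is rebuilt.

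The main task is to bound how often this happens. We average the Jacobian of the inverse residual over shrinking cubes around $b$. These averages form a martingale. The log-determinant of its symmetric part can decrease only by $n$ times a logarithm, and we charge every substantial deviation from linearity to this decrease.

### B. Contributions

1. We prove a quantitative differentiation theorem for inverses of firmly nonexpansive maps (Theorem IV.2). The total deviation from linearity at a random point, summed over the scales down to the target accuracy, has mean $n\operatorname{polylog}$. The linear dependence on $n$ is sharp.
2. We solve (1), for every nonexpansive $T$ and a uniform or Gaussian $b$, with the expected number of evaluations stated in the abstract (Theorem V.5). After an overhead of $n^2\operatorname{polylog}$, the amortized cost of a digit is bounded by an absolute constant and tends to zero.
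3. A short one-dimensional argument shows that the accuracy term has the right order when the accuracy is very high (Proposition V.6).

The results concern the perturbed equation, and they count exact evaluations only. The power of the logarithm is large, and we make no claim about practical performance.

### C. Paper organization

Section II illustrates the model, and Section III collects tools. Section IV studies the operator near a random solution. Section V presents the algorithm and its complexity. The longer proofs are in the appendices.

## II. Motivating examples

*Perturbation does not create smoothness.* Let $E\subset\mathbb R$ be a set such that both $E$ and its complement have positive measure in every interval. Then $Tx=\frac12\int_0^x1_E$ is a contraction whose Clarke Jacobian is $[0,\frac12]$ at every point. It is nowhere strictly differentiable and nowhere semismooth. No choice of $b$ brings (1) within the superlinear theories cited above.

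*Splitting schemes.* Let $f$ be convex with $L_f$-Lipschitz gradient, let $g$ be proper, closed and convex, and let $0<\gamma\le2/L_f$. The operator $T=(\mathrm{id}-\gamma\nabla f)\circ\operatorname{prox}_{\gamma g}$ is nonexpansive. If $\|z-Tz-\gamma v\|\le\varepsilon$, then $x=\operatorname{prox}_{\gamma g}z$ satisfies $\operatorname{dist}(v,\partial(f+g)(x))\le\varepsilon/\gamma$. Thus (1) covers every such composite problem with a random linear term. For Douglas–Rachford splitting, (1) corresponds to the perturbed inclusion $b\in\mathcal A(x-b)+\mathcal Bx$ of [9].

*The role of the dimension.* A monotone operator is differentiable almost everywhere [10]. This does not tell us at which scale linear behavior begins. Moreover, a ball of half the radius occupies only a fraction $2^{-n}$ of a given ball, so a map can be nearly affine on average and far from affine at a particular iterate. We therefore randomize the queries and estimate nonlinearity only in probability.

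## III. Notation and known results

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_S^2=\langle x,Sx\rangle$. Closed balls are denoted $\mathbb B(x,r)$. For a cube $Q$, the concentric dilate is $tQ$ and the volume is $|Q|$. Cubes have sides parallel to the axes. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

A map $R$ is *firmly nonexpansive* (FNE) if
$$\langle Rx-Rx',x-x'\rangle\ge\|Rx-Rx'\|^2\quad\text{for all }x,x'. \tag{2}$$

We measure deviations with $\omega(t)=t-\ln(1+t)$, $t\ge0$. This function is convex and increasing, $\omega(\sqrt{\cdot})$ is concave, and
$$\tfrac14\min\{t,t^2\}\le\omega(t)\le\min\{t,t^2\},\qquad\omega(|t-1|)\le t-1-\ln t. \tag{3}$$
In particular, $\omega(\|x\|)\le\sum_i\omega(|x_i|)$ and $\omega(s+t)\le2\omega(s)+2\omega(t)$, and $\omega(ct)\le c^2\omega(t)$ for $c\ge1$.

### A. Relative matrix norms

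Let $J$ have positive definite symmetric part $S=\operatorname{Sym}J$. Define
$$|M|_J=\|S^{-1/2}MS^{-1/2}\|_F,\qquad[M]_J=|M|_J+|\operatorname{tr}J^{-1}M|.$$
Both quantities are invariant under a simultaneous congruence of $J$ and $M$. Also,
$$(\operatorname{Sym}J^{-1})^{-1}=J^\top S^{-1}J=JS^{-1}J^\top. \tag{4}$$

**Lemma III.1.** *If $|J'-J|_J\le t\le\frac12$, then for every $M$,*
$$\frac{|M|_J}{1+t}\le|M|_{J'}\le\frac{|M|_J}{1-t},\qquad[M]_{J'}\le3[M]_J,\qquad|J'^{-1}-J^{-1}|_{J^{-1}}\le2t.$$

*Proof.* Assume $S=I$ and put $E=J'-J$. The first claim follows from $\|\operatorname{Sym}J'-I\|\le t$. Since $\|J^{-1}\|\le1$ and $\|J'^{-1}\|\le2$, we have $\|J'^{-1}-J^{-1}\|_F\le1$, which gives the second. By (4), the last quantity equals $\|J(J'^{-1}-J^{-1})J\|_F=\|E(I-J'^{-1}E)\|_F\le2t$. ∎

### B. Cutting planes

The following is standard; see [6], [7].

**Lemma III.2.** *Let $R$ be FNE. There is a procedure $\mathrm{Cut}(x,y,\rho,\varepsilon)$ that uses at most $\lceil3n\ln(1+\rho/\varepsilon)\rceil$ evaluations. If $Rz=y$ for some $z\in\mathbb B(x,\rho)$, it returns $w$ with $\|Rw-y\|\le\varepsilon$.*

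*Proof.* Start with the set $\mathbb B(x,\rho+\varepsilon)$ and query its centroid $w$. If $\|Rw-y\|>\varepsilon$, intersect the set with $\{p:\langle Rw-y,p-w\rangle\le0\}$ and repeat. By (2), every cut retains $\mathbb B(z,\varepsilon)$. Each cut multiplies the volume by at most $1-1/e$ [11], which bounds their number. ∎

If Cut exhausts its budget, it reports failure and returns its last query.

### C. A Korn inequality without dimensional constants

The vector Riesz transform, with Fourier symbol $-i\xi/\|\xi\|$, maps $L^p(\mathbb R^n)$ to $L^p(\mathbb R^n;\mathbb R^n)$ with norm independent of $n$ [12]. For $1<p<\infty$ the norm is at most $2(p^*-1)$, where $p^*=\max\{p,p/(p-1)\}$ [13]. We need the following consequence.

**Lemma III.3.** *Let $v\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ satisfy $\|\operatorname{Sym}\nabla v\|_F\le2^\Lambda$ everywhere, with $\Lambda\ge1$. For every matrix $\Gamma$ with $\|\Gamma\|\le1$,*
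$$\int\omega\big(\|\nabla v\|_F+|\operatorname{tr}\Gamma\nabla v|\big)\lesssim\Lambda^6\int\omega\big(\|\operatorname{Sym}\nabla v\|_F\big).$$

*Proof.* See Appendix A. ∎

## IV. Nonlinearity near a random solution

We first consider $Rx=b$ under the following assumption. Theorem V.5 removes the solvability and boundedness requirements.

**Assumption I.** The map $R:\mathbb R^n\to\mathbb R^n$ is FNE, and $b$ is uniform on a cube $Q$ of side $\sigma$. Moreover, $3Q\subseteq\operatorname{ran}R$ and $R^{-1}(3Q)\subseteq\mathbb B(x_0,D)$.

This implies $\sigma\le D$. Fix $0<\varepsilon\le D/2$ and set
$$L=\log_2\frac D\varepsilon,\quad h=\Big\lceil c_0\log_2\frac{2nLD}\sigma\Big\rceil,\quad K=2^h,\quad\lambda=K^{-40},\quad\ell_j=\sigma\lambda^{j+1}.$$
Here $c_0$ is a sufficiently large absolute constant. In particular, each fixed power of $nLhD/\sigma$ that occurs below is at most $K^{1/2}$. The implied constants in the lemmas do not depend on $c_0$. Let $m\ge4$ be the least integer with $\ell_{m+2}\le\varepsilon$, so that $m\lesssim1+L/h$.

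For $y\in3Q$, let $Gy$ be the least-norm point of $R^{-1}(y)$. Let $G^\circ$ be the convolution of $G$ with a smooth even probability density supported in $\mathbb B(0,\ell_{m+6})$. By (2), $\operatorname{Sym}\nabla G^\circ\succeq I$. Finally, let $F_jy$ be the average of $G^\circ$ over the cube of side $\ell_{j+5}$ centered at $y$. These maps are used only in the analysis.

### A. Subregularity at a random right-hand side

Call $y\in Q$ *regular* if it has distance at least $3\ell_0$ from $\partial Q$ and
$$\operatorname{diam}R^{-1}\big(\mathbb B(y,r)\cap3Q\big)\le Kr\quad\text{for all }r\ge\ell_{m+2}. \tag{5}$$
Monotone maps have locally bounded variation [14]. We need this fact with a polynomial constant.

**Lemma IV.1.** *Under Assumption I, $\int_Q\|\nabla G^\circ\|\le15n|Q|D/\sigma$, and $b$ is regular with probability at least $1-K^{-1/2}$.*

*Proof.* See Appendix B. ∎

### B. Counting the nonlinear scales

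Draw a shift $\tau$ uniformly from $[0,\ell_0)^n$, independently of $b$. The grids $\tau+\ell_j\mathbb Z^n$ define nested partitions into cubes. Let $B_j$ be the cube of side $\ell_j$ that contains $b$, and put
$$J_j=\frac1{|B_j|}\int_{B_j}\nabla G^\circ,\qquad S_j=\operatorname{Sym}J_j.$$
Conditioning on $B_j$ always includes conditioning on $\tau$.

Call a cube *regular* if it contains a regular point. Suppose that $B_j$ is regular, with $j\le m$. Then its ancestors are regular and $3B_j\subseteq Q$. Given $B_j$, the point $b$ is uniform on it, so $\mathbb E[J_{j+1}\mid B_j]=J_j$. By (5), and by integration along coordinate lines,
$$\operatorname{diam}G(3B_j)\le2\sqrt nK\ell_j,\qquad\|J_j\|\le2nK\le K^2. \tag{6}$$

For regular $B_j$, define the *defect*
$$\delta_j=\min\Big\{1,\ \tfrac1K+\mathbb E\Big[1_{\{b\text{ not regular}\}}+\omega\big([\nabla F_j(b)-J_j]_{J_j}\big)+\omega\big(|J_{j+1}-J_j|_{J_j}\big)\Bigm|B_j\Big]\Big\}.$$
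Otherwise set $\delta_j=0$.

**Theorem IV.2 (Total defect).** *Under Assumption I, $\sum_{j=4}^m\mathbb E\,\delta_j\lesssim nh^7$.*

*Proof.* See Appendix B. ∎

The factor $n$ is necessary. Suppose $m\ge n+3$ and take $(Gy)_i=2y_i+\operatorname{dist}(y_i,\sqrt\lambda\,\ell_{i+3}\mathbb Z)$. Then $\mathbb E\,\delta_j\gtrsim1$ for $4\le j\le n+3$.

Because $J_j$ is a martingale, small changes accumulate in squares. This allows one matrix to serve many scales.

**Corollary IV.3.** *Let $0<\beta\le1$. The indices $4,\dots,m$ can be split into intervals, called stretches and determined by $(b,\tau)$, such that $|J_j-J_i|_{J_i}\le\beta/100$ whenever $j$ belongs to the stretch starting at $i$. Their number $Z$ satisfies $\mathbb E[Z\,1_{\{b\text{ regular}\}}]\lesssim nh^7/\beta^2$.*

*Proof.* See Appendix B. ∎

### C. Gaussian probes

The defect describes $G$, while the oracle evaluates $R$. The next lemma transfers the estimate without losing a power of $n$. This is the purpose of the trace term in $[\cdot]_J$.

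Suppose that $B_j$ is regular and $\delta_j<1$. Write $B=B_j$, $F=F_j$, $A=J_j^{-1}$ and $\Sigma=\operatorname{Sym}A$. By (4) and (6),
$$K^{-4}I\preceq\Sigma\preceq I. \tag{7}$$

**Lemma IV.4 (Matched probes).** *Every $y\in B$ satisfies*
$$\|R(Fy)-y\|\le K^{-19}\ell_{j+2}. \tag{8}$$
*Let $K^{-2}\ell_{j+2}\le s\le K^2\ell_{j+1}$, and let $d\sim\mathcal N(0,U)$ with $s^2\Sigma^{-1}\preceq U\preceq2s^2\Sigma^{-1}$. There is a function $a:B\to[0,1]$ with $|B|^{-1}\int_Ba^2\lesssim\delta_j$ such that, for every $y\in B$:*

(i) *$\mathbb P\big(\|R(Fy+d)-y-Ad\|_{\Sigma^{-1}}>2ts\big)\le a(y)/t$ for all $t\in[1/K,1/2]$;*

(ii) *the laws of $Fy+d$ and $F(y+Ad)$ have total variation distance at most $2a(y)$, however $F$ is extended outside $B$.*

When the algorithm does not yet know $\Sigma$, it must probe with other covariances. This is possible at a fresh random base point. Put
$$\mathcal E(x,d)=R(x+d)-Rx-Ad.$$

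**Lemma IV.5 (Unmatched probes).** *Let $s=\ell_{j+1}$ and let $y$ be uniform on $B$. Let $d\sim\mathcal N(0,U)$ be independent of $y$, with $U\preceq s^2\Sigma^{-1}$. For $t\in[1/K,1/2]$,*
$$\mathbb P\big(\|\mathcal E(Fy,d)\|_{\Sigma^{-1}}>6ts\big)\lesssim\sqrt{\delta_j}/t.$$

Both lemmas are proved in Appendix B.

## V. The randomized chord scheme

Set
$$\theta=\min\Big\{\frac12,\Big(\frac{n^2h^{22}}L\Big)^{1/4}\Big\},\qquad\beta=\frac\theta{h^4},\qquad q=\Big\lceil\frac{44h}{\log_2(1/\theta)}\Big\rceil.$$
Round $j$ reduces the residual from $\ell_{j+1}$ to $\ell_{j+2}$. The vectors $\xi$ below are fresh standard Gaussians.

> **Algorithm 1.** Randomized chord scheme for $Rx=b$.
>
> **Require** $x_0,b,\sigma,D,\varepsilon$.
>
> **Initialize** $x=\mathrm{Cut}(x_0,b,D,\ell_5)$, $H=I$, and a failure counter at zero. Draw $\tau$.
>
> For $j=4,\dots,m$, perform the following round.
>
> 1. *Educated attempt.* Set $z_0=x$ and $s_k=\theta^kK^2\ell_{j+1}$. For $k=0,\dots,q-1$, compute
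> $$w_k=z_k+s_k(\operatorname{Sym}H)^{-1/2}\xi_k,\qquad z_{k+1}=w_k-H^{-1}(Rw_k-b).$$
> 2. If $\|Rz_q-b\|\le\ell_{j+2}$, set $x=z_q$ and end the round.
> 3. Increase the counter. If it is not a multiple of $nh^2$, go to step 1.
> 4. *Safeguard.* Set $x=\mathrm{Cut}(x,b,K\ell_{j+1},\ell_{j+2})$. If this fails, return $\mathrm{Cut}(x_0,b,D,\varepsilon)$.
> 5. *Calibration.* Replace $H$ by the output of Algorithm 2 and end the round.
>
> **Return** $x$.

> **Algorithm 2.** Calibration in round $j$.
>
> **Initialize** $P=I$ and $s=\ell_{j+1}$. Repeat $4h+1$ times:
>
> 1. Draw $y$ uniformly from $B_j$ and set $\hat x=\mathrm{Cut}(x,y,K^2\ell_j,\ell_{j+2})$.
> 2. For $i=1,\dots,nh$, set $g_i=s^{-1}P^{-1/2}\big(R(\hat x+sP^{-1/2}\xi_i)-R\hat x\big)$.
> 3. Find a matrix $M$ minimizing $\sum_i\|g_i-M\xi_i\|$.
> 4. Set $H=P^{1/2}MP^{1/2}$, and then $P\leftarrow\operatorname{Sym}H+P/4$.
>
> **Return** the last $H$. If some $P$, or the last $\operatorname{Sym}H$, is not positive definite, return $I$ instead.

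Neither algorithm uses the position of $Q$. A safeguard followed by a calibration costs $O(nh^2)$ evaluations. If $b$ is regular, (5) shows that the safeguard never fails.

### A. Good rounds

Let $a_k$ be the function given by Lemma IV.4 for $s=s_k$ and $U=s_k^2\Sigma^{-1}$. For regular $b$, call round $j$ *good* if
$$\delta_j\le\beta^2/h^4\qquad\text{and}\qquad a_k(b)\le\beta\ \text{ for }0\le k<q.$$
Otherwise call it *bad*. This depends only on $(b,\tau)$. In the next two lemmas, probabilities are conditional on $(b,\tau)$ and on the past of the algorithm.

**Lemma V.1.** *In a good round, if $|H-A|_A\le\beta$, an educated attempt succeeds with probability at least $\frac12$.*

*Proof.* Put $X=Fb$. We propagate the inequality
$$\|z_k-X\|_\Sigma\le s_k/h^2. \tag{9}$$
It holds for $k=0$, because (5) gives $\|x-X\|\le K\ell_{j+1}$. Assume (9) and write $d=w_k-X$. Then
$$z_{k+1}-X=H^{-1}\big[(H-A)d-(R(X+d)-b-Ad)\big].$$
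Since $\operatorname{Sym}H\succeq\Sigma/2$, we have $\|H^{-1}g\|_\Sigma\le2\|g\|_{\Sigma^{-1}}$ for all $g$.

By Pinsker's inequality for Gaussians, the law of $d$ is within total variation $O(h^{-2}+\beta)$ of $\mathcal N(0,s_k^2\Sigma^{-1})$. Under the latter law, take $t=\theta/(6h^2)$.

- Markov's inequality gives $\|(H-A)d\|_{\Sigma^{-1}}\le ts_k$, except with probability $\beta/t$.
- Lemma IV.4(i) bounds the other term by $2ts_k$, except with probability $\beta/t$.

Hence (9) holds for $k+1$, except with probability $O(h^{-2})$. As $q\le44h$, it reaches $k=q$ with probability at least $\frac12$. Finally, $s_q\le K^{-2}\ell_{j+2}$, so (7) and (8) give $\|Rz_q-b\|\le\ell_{j+2}$. ∎

**Lemma V.2.** *In a good round, calibration returns a matrix with $|H-A|_A\le\beta/2$ with probability at least $\frac12$.*

*Proof.* See Appendix C. ∎

**Lemma V.3.** *Let $W$ be the number of bad rounds plus the number of stretches. Then $\mathbb E[W\,1_{\{b\text{ regular}\}}]\lesssim nh^{19}/\theta^2$.*

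*Proof.* By Markov's inequality and Lemma IV.4, the probability that $b$ is regular and round $j$ is bad is $\lesssim(h^4+q)\beta^{-2}\,\mathbb E\,\delta_j$. Apply Theorem IV.2 and Corollary IV.3. ∎

### B. Smoothed complexity

Throughout the rest of the paper,
$$N_0=n^2\log_2^{22}(2nLD/\sigma).$$

**Theorem V.4.** *Under Assumption I, Algorithm 1 always returns $x$ with $\|Rx-b\|\le\varepsilon$. Its expected number of evaluations is $O\big(N_0+L/\log(2+L/N_0)\big)$.*

*Proof.* Correctness follows from the residual tests and Lemma III.2. Every execution costs $O(mnh^3+nL)$ evaluations. By Lemma IV.1, nonregular $b$ therefore contribute $O(1)$ to the expectation.

Condition on $(b,\tau)$ with $b$ regular. A *run* is a maximal interval of good rounds within one stretch. There are at most $W$ runs. Call a calibration *effective* if it occurs in a good round and meets the conclusion of Lemma V.2.

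Write $A_j=J_j^{-1}$. In a stretch starting at $i$, Lemma III.1 gives $|A_j-A_i|_{A_i}\le\beta/50$. So the output of an effective calibration satisfies, in every round $j$ of its run,
$$|H-A_j|_{A_j}\le\frac{(1+\beta/50)\beta/2+\beta/25}{1-\beta/50}\le\beta.$$

Call an attempt *calibrated* if Lemma V.1 applies to it. At most $m$ attempts succeed in total. Hence the expected number of failed calibrated attempts is at most $m$.

Every effective calibration, except the last one in its run, is immediately followed by a block of $nh^2$ failed calibrated attempts. These blocks are disjoint. The expected number of effective calibrations is thus at most $W+m/(nh^2)$.

Each round has at most one calibration. By Lemma V.2, the expected number of all calibrations is at most $3W+2m/(nh^2)$. The expected number of attempts is therefore $O(m+nh^2W)$. An attempt costs $q+1\lesssim h/\log_2(1/\theta)$ evaluations.

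Averaging over $(b,\tau)$ and using Lemma V.3, the total cost is
$$\lesssim\frac L{\log_2(1/\theta)}+\frac{n^2h^{22}}{\theta^2}.$$
If $\theta=\frac12$, then $L\lesssim N_0$ and this is $O(N_0)$. Otherwise the second term is $O(\sqrt{N_0L})$, and both terms are $O(L/\log(2+L/N_0))$. ∎

**Theorem V.5 (Arbitrary nonexpansive operators).** *Let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive, $x_0\in\mathbb R^n$, $0<\sigma\le D$ and $0<\varepsilon\le D/2$, and put $L=\log_2(D/\varepsilon)$. Let $b$ be uniform on any cube of side $\sigma$, or Gaussian with any mean and covariance $\sigma^2I$. There is a randomized algorithm, given $x_0,b,\sigma,D,\varepsilon$ and exact evaluations of $T$, that always terminates and either*

- *returns $x$ with $\|x-Tx-b\|\le\varepsilon$, or*
- *correctly reports that (1) has no solution in $\mathbb B(x_0,D)$.*

*Its expected number of evaluations, over $b$ and its own randomness, is*
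$$O\Big(N_0+\frac L{\log(2+L/N_0)}\Big).$$

*Proof.* First let $b$ be uniform on $Q$. Put $R_0=\mathrm{id}-T$. If $\|R_0x_0-b\|>2D$, report that there is no solution in the ball. This is correct because $R_0$ is $2$-Lipschitz. We may assume that some $b\in Q$ passes the test. Then $\|y-R_0x_0\|\le2D+2\sqrt n\sigma$ for all $y\in3Q$.

Let $\Pi$ be the projection onto $\mathbb B(x_0,2D)$, and set
$$V=2(\mathrm{id}-\Pi),\qquad R=\tfrac14(R_0+V).$$
The map $R$ is an average of two FNE maps, so it is FNE. It is coercive, hence surjective. Suppose $4Rx=y\in3Q$ and $\rho=\|x-x_0\|>2D$. Monotonicity of $R_0$ gives $2(\rho-2D)\le\|y-R_0x_0\|$, so $\rho\le4\sqrt nD$.

Thus Assumption I holds for the target $b/4$, with side $\sigma/4$ and radius $4\sqrt nD$. Theorem V.4 with tolerance $\varepsilon/16$ yields $x$ with $\|R_0x+Vx-b\|\le\varepsilon/4$, within the stated bound.

Suppose that $R_0z=b$ for some $z\in\mathbb B(x_0,D)$, and again put $\rho=\|x-x_0\|$. If $Vx\ne0$, then $\rho>2D$ and
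$$(\rho-D)\|Vx\|\le\langle Vx,x-z\rangle\le\tfrac\varepsilon4(\rho+D).$$
In either case $\|Vx\|\le3\varepsilon/4$, and so $\|R_0x-b\|\le\varepsilon$. One final residual test therefore decides between the two outputs.

For Gaussian $b$, let $u$ be independent and uniform on the centered cube of side $\sigma/\sqrt n$. By Jensen's inequality, the density of $b+u$ is at least $e^{-1/24}$ times that of $b$. The law of $b+u$ is a mixture of uniform laws on cubes. The uniform case with side $\sigma/\sqrt n$ completes the proof. ∎

In terms of rates, there are absolute constants $c,C>0$ with the following property. With a budget of $k\ge CN_0$ evaluations, the task is completed for $\varepsilon=D(N_0/k)^{ck}$ with probability at least $\frac12$. Here $k$ replaces $L$ in the definition of $N_0$.

### C. The accuracy term

**Proposition V.6.** *Let $b$ be uniform on $[0,\sigma]^n$, and let $x_0=0$, $D\ge2\sqrt n\sigma$ and $L'=\log_2(\sigma/\varepsilon)$. If $L'$ exceeds an absolute constant, every randomized algorithm for the task of Theorem V.5 needs $\Omega(L'/\log L')$ expected evaluations on some $\frac23$-contraction.*

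*Proof.* See Appendix C. ∎

For such $D$, Theorem V.5 is therefore optimal up to an absolute constant once $L\ge N_0^2$.

### D. Comparisons with other methods

*1) Safeguarded Newton-type schemes.* The combination of fast steps with separating half-spaces comes from [1] and [15]. SuperPolyak [2] converges superlinearly for sharp semismooth problems, using generalized derivatives. Lee and Wright [3] treat generalized equations with a continuously differentiable part under Hölder error bounds. These results apply to an unperturbed instance and can give faster local rates. Theorem V.5 needs a random $b$, but it is uniform over all nonexpansive operators.

*2) Explicit quasi-Newton rates.* For smooth strongly convex problems with condition number $\kappa$, BFGS has the local rate $(O(n\log\kappa)/k)^{k/2}$ [4]. Jiang and Mokhtari [5] obtain a global rate $(O(\kappa^2M)/k)^{k/2}$ for strongly monotone equations. Their $M$ is of order $n$ plus a term involving the Lipschitz constant of the Jacobian. Our rate has a similar form, with a worse power of $n$ and a smaller constant in the exponent. It requires neither a Jacobian nor strong monotonicity.

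*3) Generic regularity and quantitative differentiation.* Mignot's theorem [10] and the generic regularity of semialgebraic problems [16] describe limiting behavior at almost every parameter. Summing squared deviations over scales goes back to Dorronsoro [17], and high-dimensional versions for Lipschitz maps appear in [18]. Theorem IV.2 measures deviations relative to the local Jacobian. This is why $D/\sigma$ enters only through its logarithm.

The log-determinant is a classical quasi-Newton potential [19]. The random displacements are related to randomized smoothing [20], and the regression step follows $\ell_1$ decoding [21].

## VI. Conclusions

After a small random perturbation, every finite-dimensional nonexpansive fixed-point problem can be solved with the Krasnosel'skiĭ–Mann oracle at a cost that is additive in dimension and accuracy. The quadratic overhead arises because about $n$ scales can be nonlinear, and we spend about $n$ evaluations on each. The first factor is sharp. Whether the second can be reduced remains open.

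## Appendix A. Proofs of Section III

**Proof of Lemma III.3.** Put $E=\operatorname{Sym}\nabla v$ and $\nu=\xi/\|\xi\|$. The Fourier transform of $\nabla v$ has the form $\alpha\nu^\top$, and
$$\alpha=2\hat E\nu-(\nu^\top\hat E\nu)\nu,\qquad\operatorname{tr}(\Gamma\alpha\nu^\top)=\nu^\top\Gamma\alpha.$$
These formulas define a linear operator $\mathcal K$ on all matrix fields, with $\mathcal KE=(\nabla v,\operatorname{tr}\Gamma\nabla v)$. Apart from multiplication by $\Gamma$, each of its terms is a composition of at most four vector Riesz transforms or their adjoints, acting on Hilbert-valued functions.

Apply the scalar bound of [13] to $\sum_ig_if_i$, with independent standard Gaussians $g_i$, and use the Kahane–Khintchine inequality [22]. This bounds the Hilbert-valued transform on $L^p$ by $O((p^*)^{3/2})$. The same holds for the adjoint by duality. Hence $\|\mathcal K\|_{L^p\to L^p}\lesssim(p^*)^6$.

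Take $p=1+1/\Lambda$. Split $E=E'+E''$, where $E'=E\,1_{\{\|E\|_F\le1\}}$. By (3), $\omega(t)\le\min\{t^2,t^p\}$, so
$$\int\omega(\|\mathcal KE\|)\lesssim\int\|\mathcal KE'\|^2+\int\|\mathcal KE''\|^p\lesssim\int\|E'\|_F^2+\Lambda^6\int\|E''\|_F^p.$$
Since $\|E''\|_F^p\le2\|E''\|_F$, the claim follows from (3). ∎

## Appendix B. Proofs of Section IV

**Proof of Lemma IV.1.** Put $Q'=(1+1/n)Q$ and $\mu=\sigma/(2nD)$. The map $\mathrm{id}+\mu G^\circ$ is injective on $Q'$, and its image lies in a cube of side $(1+2/n)\sigma$. By monotonicity, all singular values of its Jacobian are at least one, and
$$\mu\|\nabla G^\circ\|\le\|I+\mu\nabla G^\circ\|\le\det(I+\mu\nabla G^\circ).$$
Integration gives $\int_{Q'}\|\nabla G^\circ\|\le e^2|Q|/\mu\le15n|Q|D/\sigma$. The bound holds for every smaller mollification radius. Letting that radius tend to zero, we obtain
$$\mathbb E\|G(b+w)-Gb\|\le15n\|w\|D/\sigma\qquad\text{for }\|w\|\le\sigma/(2n).$$

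Let $r\le\sigma/(4n^{3/2})$ and $\|Rx-b\|\le r$, and put $d=x-Gb$. One of the $2n$ vectors $w=\pm2\sqrt n\,re_i$ satisfies $\langle d,w\rangle\ge2r\|d\|$. For this vector, the inequality $\langle G(b+w)-x,b+w-Rx\rangle\ge0$ gives
$$2r\|d\|\le r\|d\|+3\sqrt n\,r\,\|G(b+w)-Gb\|.$$
Summing over the $2n$ vectors, we see that the diameter in (5), at $y=b$, has mean $O(n^3rD/\sigma)$. For larger $r$ this is immediate, since the diameter is at most $2D$.

Apply Markov's inequality at the $O(L+h)$ dyadic radii between $\ell_{m+2}$ and $2D$. It follows that (5) fails with probability $O(n^3(L+h)D/(\sigma K))$. The condition on the distance to $\partial Q$ fails with probability at most $6n\lambda$. ∎

**Proof of Theorem IV.2.**

*Step 1: the symmetric part.* Define
$$\Delta_i=\mathbb E\big[(\ln\det S_i-\ln\det S_{i+1})\,1_{\{B_0\text{ regular}\}}\big].$$
If $B_0$ is regular and $k>i$, then $S_i^{-1/2}S_kS_i^{-1/2}$ has conditional mean $I$ given $B_i$. Summing (3) over its eigenvalues gives
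$$\mathbb E\big[\omega(|S_k-S_i|_{J_i})\,1_{\{B_0\text{ regular}\}}\big]\le\Delta_i+\dots+\Delta_{k-1}. \tag{10}$$
In particular, $\Delta_i\ge0$. Since $S_i\succeq I$, (6) gives $\sum_i\Delta_i\le2nh$.

*Step 2: boundary layers.* For a cube $Y$ of side $\ell$, let $Y^\partial$ be the set of points of $Q$ within maximum-norm distance $\lambda\ell$ of $\partial Y$. Put
$$\operatorname{sh}(Y)=|Y|^{-1}\int_{Y^\partial}\|\nabla G^\circ\|.$$
If $Y-b$ is independent of $b$, Fubini's theorem and Lemma IV.1 give
$$\mathbb E\operatorname{sh}(Y)\lesssim n^2\lambda D/\sigma\le K^{-2}. \tag{11}$$
This applies to cubes centered at $b$. Because of the random shift, it also applies to every $B_i$.

Call a random matrix *negligible* if its norm, on the event under consideration, has expectation $O(K^{-2})$. Since $\omega([M]_{J_i})\le2n\|M\|$, a negligible term contributes $O(1/K)$ to the estimates below.

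*Step 3: the full Jacobian.* Fix $2\le j\le m$ and work on the event that $C=B_{j-2}$ is regular. Write $J=J_{j-2}$ and $S=S_{j-2}$. Let $\bar Fy$ be the average of $G^\circ$ over the cube of side $\ell_{j-1}$ centered at $y$.

Choose a smooth cutoff $0\le\chi\le1$ supported in $C$ such that:

- $\chi=0$ within distance $\ell_{j-1}$ of $\partial C$;
- $\chi=1$ at the points of $C$ with distance at least $\sqrt\lambda\,\ell_{j-2}$ from $\partial C$;
- $\|\nabla\chi\|\lesssim\sqrt n/(\sqrt\lambda\,\ell_{j-2})$.

Set $v=\chi\,(F_j-\bar F)$. We estimate the three terms of $\operatorname{Sym}\nabla v(b)$ for $b$ in the support of $\chi$.

The term $(F_j-\bar F)\nabla\chi^\top$ is negligible. Indeed, Lemma IV.1 bounds the mean of $\|F_jb-\bar Fb\|$ by $O(n^{3/2}\ell_{j-1}D/\sigma)$.

Each of $\operatorname{Sym}\nabla F_j(b)$ and $\operatorname{Sym}\nabla\bar F(b)$ is an average of $\operatorname{Sym}\nabla G^\circ$ over a cube $Y\subseteq C$ centered at $b$. Replace the integrand by the piecewise constant function $S_{j+6}$. Only the grid cubes cut by $\partial Y$ are affected, so the error is at most $2\operatorname{sh}(Y)$. Subtract $S$ from both averages and apply Jensen's inequality, (10) and (11). We obtain
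$$\mathbb E\big[\omega(|\operatorname{Sym}\nabla v(b)|_J)\,1_{\{C\text{ regular}\}}\big]\lesssim\bar\Delta_j:=\frac1K+\sum_{i=j-2}^{j+5}\Delta_i.$$

By (6), $\|\nabla v\|_F\le K^{O(1)}$ everywhere. Apply Lemma III.3 to $y\mapsto S^{-1/2}v(S^{-1/2}y)$, with $\Gamma=S^{1/2}J^{-1}S^{1/2}$ and $\Lambda=O(h)$. This gives
$$\mathbb E\big[\omega([\nabla v(b)]_J)\,1_{\{C\text{ regular}\}}\big]\lesssim h^6\bar\Delta_j. \tag{12}$$

Except with probability $O(n\sqrt\lambda)$, we have $\chi=1$ on $B_j$. In that case (11) shows two things. First, the oscillation of $\nabla\bar F$ on $B_j$ is negligible. Second, for $i\in\{j,j+1\}$, the average of $\nabla F_j$ over $B_i$ differs negligibly from $J_i$. Hence, up to negligible terms,
$$\nabla F_j(b)-J_j=\nabla v(b)-\mathbb E[\nabla v(b)\mid B_j],$$
$$J_{j+1}-J_j=\mathbb E[\nabla v(b)\mid B_{j+1}]-\mathbb E[\nabla v(b)\mid B_j].$$
Define
$$\delta_j'=1_{\{C\text{ regular}\}}\min\Big\{1,\ \mathbb E\big[\omega([\nabla F_j(b)-J_j]_{J_{j-2}})+\omega(|J_{j+1}-J_j|_{J_{j-2}})\bigm|B_j\big]\Big\}.$$
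Jensen's inequality and (12) give $\mathbb E\,\delta_j'\lesssim h^6\bar\Delta_j$. By Step 1, $\sum_j\mathbb E\,\delta_j'\lesssim nh^7$.

*Step 4: changing the reference matrix.* Let $j\ge4$ and let $B_j$ be regular. Consider the four conditions
$$|J_{j-1}-J_{j-2}|_{J_{j-4}}\le\tfrac18,\quad|J_j-J_{j-1}|_{J_{j-3}}\le\tfrac18,\quad S_{j-2}\succeq\tfrac12S_{j-4},\quad S_{j-2}\succeq\tfrac12S_{j-3}.$$
By Markov's inequality and (10), the probability that $B_j$ is regular and one of them fails is
$$\lesssim\mathbb E\,\delta_{j-2}'+\mathbb E\,\delta_{j-1}'+\Delta_{j-4}+\Delta_{j-3}.$$
If all four hold, then $|J_j-J_{j-2}|_{J_{j-2}}\le\frac12$, and Lemma III.1 yields
$$\delta_j\le\tfrac1K+\mathbb P(b\text{ not regular}\mid B_j)+9\delta_j'.$$
Take expectations, sum over $j$, and use Lemma IV.1. ∎

**Proof of Corollary IV.3.** Let $i=i(j)$ be the start of the stretch containing $j$. Start a new stretch at $j+1$ if $B_j$ is not regular, if $\delta_j=1$, or if $|J_{j+1}-J_i|_{J_i}>\beta/100$. Put $\Xi_j=\omega(|J_j-J_i|_{J_i})$.

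On a Euclidean space, the function $x\mapsto\omega(\|x\|)$ has gradient $x/(1+\|x\|)$. This gradient is $1$-Lipschitz and has norm at most one. Therefore
$$\omega(\|x+y\|)\le\omega(\|x\|)+\frac{\langle x,y\rangle}{1+\|x\|}+8\,\omega(\|y\|).$$
Suppose that $B_j$ is regular and $\delta_j<1$. Apply the inequality to $x=J_j-J_i$ and $y=J_{j+1}-J_j$, in the norm $|\cdot|_{J_i}\le2|\cdot|_{J_j}$. The linear term has conditional mean zero, so
$$\mathbb E\big[\Xi_{j+1}+\omega(\beta/100)\,1_{\{B_j\text{ regular},\ i(j+1)=j+1\}}\bigm|B_j\big]\le\Xi_j+32\delta_j.$$
In the remaining cases $\Xi_{j+1}=0$, and the same inequality is immediate. Sum over $j$, use $\Xi_4=0$, and apply Theorem IV.2. ∎

**Proof of Lemma IV.4.** We have $x:=Fy=\mathbb E\,G(y+\eta)$ for a centered random vector $\eta$ with $\|\eta\|\le\sqrt n\,\ell_{j+5}$. By (2) and (6),
$$\|y-Rx\|^2\le\mathbb E\langle G(y+\eta)-x,\,y+\eta-Rx\rangle=\mathbb E\langle G(y+\eta)-x,\eta\rangle\le2nK\ell_j\ell_{j+5}.$$
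The right side is at most $K^{-38}\ell_{j+2}^2$, which proves (8).

Write $J=J_j$ and $w=Ad$. By (4), the covariance of $w$ lies between $s^2S_j^{-1}$ and $2s^2S_j^{-1}$. For $y$ uniform on $B$, this implies
$$\mathbb P(y+w\notin B)\le2ns/\ell_j\le1/K. \tag{13}$$

Replace $F$ by $S_j^{-1/2}F(S_j^{-1/2}\,\cdot)$, and transform $B$, $J$ and $w$ accordingly. Then $\operatorname{Sym}J=I$, and $w=V^{1/2}z$ with $z$ standard Gaussian and $s^2I\preceq V\preceq2s^2I$. Put $E(\cdot)=\nabla F(\cdot)-J$. When $y+w\in B$, define
$$u=F(y+w)-Fy-Jw=\int_0^1E(y+rw)\,w\,dr,\qquad\tilde u=V^{-1/2}J^{-1}u,$$
$$\zeta=\|u\|/s+|\langle z,\tilde u\rangle|+[E(y+w)]_J.$$
Otherwise set $\zeta=1$. Let $a(y)=\min\{1,\mathbb E_z\zeta\}$.

*The bound on $a$.* For a fixed matrix $E$, put $M=V^{-1/2}J^{-1}EV^{1/2}$. Then
$$\mathbb E\|Ew\|^2\le2s^2\|E\|_F^2,\qquad\mathbb E(z^\top Mz)^2\le(\operatorname{tr}M)^2+2\|M\|_F^2\lesssim[E]_J^2.$$
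Let $y$ be uniform on $B$, and apply Jensen's inequality to the integrals over $r$. For fixed $z$ and $r$, substitute $y'=y+rw$, which lies in $B$ by convexity. Then integrate over $z$, using the two moment bounds and the concavity of $\omega(\sqrt{\cdot})$. With (13), this gives
$$\mathbb E\,\omega(\zeta)\lesssim\frac1K+\frac1{|B|}\int_B\omega([E]_J)\le\delta_j.$$
Since $a(y)^2\le4\,\mathbb E_z\omega(\zeta)$, the bound on $a$ follows.

*Change of variables.* Fix $y$. The map
$$\Theta(z)=z+\tilde u=V^{-1/2}J^{-1}\big(F(y+w)-Fy\big)$$
is smooth and injective on $\{z:y+w\in B\}$. For a Borel subset $\Omega$ of this set, the standard Gaussian measure of $\Theta(\Omega)$ equals $\mathbb E[e^\psi1_\Omega]$, where
$$\psi=-\langle z,\tilde u\rangle-\tfrac12\|\tilde u\|^2+\ln\det\big(I+J^{-1}E(y+w)\big).$$
We have $\|\tilde u\|\le\|u\|/s$. Also, $|\ln\det(I+M)|\le|\operatorname{tr}M|+\|M\|_F^2$ whenever $\|M\|_F\le\frac12$. Hence $e^\psi\ge1-\zeta$ on $\{\zeta\le\frac12\}$.

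It follows that every Borel set $Y$ satisfies
$$\mathbb P(z\in Y)\ge\mathbb E\big[(1-\zeta)1_{\{\zeta\le1/2,\ \Theta(z)\in Y\}}\big]\ge\mathbb P(\Theta(z)\in Y)-2\,\mathbb E_z\zeta.$$
This proves (ii).

Similarly, $\Theta(\{\zeta\le t\})$ has Gaussian measure at least $1-\mathbb E_z\zeta/t$. Return to the original coordinates. With at least this probability, $Fy+d=Fy'$ for some $y'\in B$ with $\|d-J(y'-y)\|_{S_j^{-1}}\le ts$. By (4), this says that $\|y'-y-Ad\|_{\Sigma^{-1}}\le ts$. By (7) and (8), replacing $y'$ with $R(Fy')$ adds at most $K^{-17}\ell_{j+2}\le ts$. This proves (i). ∎

**Proof of Lemma IV.5.** Put $X=Fy$. Take independent vectors $d'\sim\mathcal N(0,s^2\Sigma^{-1})$ and $d''\sim\mathcal N(0,K^2s^2\Sigma^{-1})$. Write $\approx$ for equality of laws up to total variation $O(\sqrt{\delta_j})$, and recall that $\delta_j\ge1/K$.

Lemma IV.4(ii) and (13) give
$$X+d''\approx F(y+Ad'')\approx X.$$
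The laws of $d''+d$ and $d''$ have distance at most $\mathbb E\|d\|_\Sigma/(Ks)\le\sqrt n/K$. Therefore
$$X+d\approx X+d''+d\approx X+d''\approx X.$$

Now use the identity
$$\mathcal E(X,d)=\mathcal E(X,d+d')-\mathcal E(X+d,d').$$
Both $d+d'$ and $d'$ are matched probes, and $(X+d,d')\approx(X,d')$. By Lemma IV.4(i) and (8), each term on the right has $\Sigma^{-1}$-norm at most $3ts$, except with probability $O(\sqrt{\delta_j}/t)$. ∎

## Appendix C. Proofs of Section V

**Proof of Lemma V.2.** Consider a repetition of Algorithm 2 that begins with $P\succeq\Sigma$. Put $N=nh$, $t=\beta/400$ and $M_\star=P^{-1/2}AP^{-1/2}$.

*The samples.* Since $b$ is regular, $\|x-Gy\|\le K\sqrt n\,\ell_j$, so the call to Cut succeeds. Except with probability $\delta_j$, the point $y$ is regular. Then $\|\hat x-Fy\|\le K\ell_{j+2}$, and for all $d$,
$$\|\mathcal E(\hat x,d)-\mathcal E(Fy,d)\|_{\Sigma^{-1}}\le2K^3\ell_{j+2}\le ts.$$
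Let $\mathcal O$ be the set of indices with $\|g_i-M_\star\xi_i\|>7t$. By Lemma IV.5, each index lies in $\mathcal O$ with probability $O(\sqrt{\delta_j}/t)=O(h^{-2})$. Markov's inequality gives $|\mathcal O|\le N/256$, except with probability $O(h^{-2})$.

*The design.* By symmetrization and contraction [22],
$$\mathbb E\inf_{\|v\|=1}\sum_i|\langle v,\xi_i\rangle|\ge\sqrt{2/\pi}\,N-4\sqrt{nN}.$$
The matrix with rows $\xi_i$ has expected norm at most $\sqrt N+\sqrt n$. By Gaussian concentration, except with probability $e^{-\Omega(N)}$, every $v$ satisfies
$$\sum_i|\langle v,\xi_i\rangle|\ge\tfrac N2\|v\|,\qquad\sum_i\langle v,\xi_i\rangle^2\le4N\|v\|^2.$$
Apply these inequalities to the rows of a matrix $E$. The triangle and Cauchy–Schwarz inequalities give
$$\sum_i\|E\xi_i\|\ge\tfrac N2\|E\|_F,\qquad\sum_{i\in\mathcal O}\|E\xi_i\|\le\tfrac N8\|E\|_F.$$

*The regression.* For $E=M-M_\star$, optimality of $M$ implies
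$$\sum_{i\notin\mathcal O}\|E\xi_i\|-\sum_{i\in\mathcal O}\|E\xi_i\|\le14tN.$$
The left side is at least $\frac N4\|E\|_F$. Thus, except with probability $O(h^{-2})$,
$$\|P^{-1/2}(H-A)P^{-1/2}\|_F\le56t\le\beta/6. \tag{14}$$

*The iteration.* By (14), $-P/4\preceq\operatorname{Sym}H-\Sigma\preceq P/4$. The updated matrix $P^+$ therefore satisfies $\Sigma\preceq P^+\preceq\Sigma+P/2$. By (7), the initial matrix $P=I$ dominates $\Sigma$. Hence, with probability $1-O(1/h)\ge\frac12$, every repetition satisfies (14), and after $k$ repetitions
$$\Sigma\preceq P\preceq2\Sigma+2^{-k}I.$$
For $k=4h$, (7) gives $P\preceq3\Sigma$. In the last repetition, (14) then yields $|H-A|_A\le\beta/2$. ∎

**Proof of Proposition V.6.** Scale to $\sigma=1$ and first take $n=1$. For an integer $k\ge1$, put $r_i=(1200k^3)^{-i}$. Let $I_i(y)$ be the interval of the grid $r_i\mathbb Z$ containing $y$. Give every grid interval $I$ an independent coefficient $\alpha_I$, uniform on $[-1,1]$, and define
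$$Gy=2y+\frac1k\sum_{i=0}^{k-1}\alpha_{I_i(y)}\operatorname{dist}(y,r_i\mathbb Z).$$
All slopes of $G$ lie in $[1,3]$. So $T=\mathrm{id}-G^{-1}$ is a $\frac23$-contraction, and (1) has the solution $Gb\in[0,2]$.

With probability at least $0.9$, we have $\operatorname{dist}(b,r_i\mathbb Z)\ge r_i/(40k)$ for all $0\le i\le k$. Fix such a $b$ and write $I_i=I_i(b)$. Fix also the algorithm's random choices and all coefficients other than $\alpha_{I_0},\dots,\alpha_{I_{k-1}}$. Count the output as one additional query.

The interval $G(I_i)$ and the values of $T$ outside it depend only on $\alpha_{I_0},\dots,\alpha_{I_{i-1}}$. The first query in $G(I_i)$, if there is one, is therefore independent of $\alpha_{I_i}$.

This query can lie in $G(I_{i+1})$ only if it is within $3r_{i+1}$ of the partial sum for $Gb$ through index $i$. Given the earlier coefficients, that sum is uniform on an interval of length at least $r_i/(20k^2)$. The probability is thus at most $120k^2r_{i+1}/r_i=1/(10k)$.

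Consequently, with overall probability at least $0.8$, the algorithm needs at least $k+1$ queries to enter $G(I_k)$. If $\varepsilon<r_k/(40k)$, every valid output lies in $G(I_k)$. This permits $k\gtrsim L'/\log L'$. Averaging over the coefficients gives a fixed operator with the claimed expected cost.

For $n>1$, let the remaining components of $T$ be zero. The solution then lies in $\mathbb B(0,2\sqrt n)$, and the same argument applies to the first coordinate. ∎
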